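\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\calo}{\mathcal O}
\newcommand{\calr}{\mathcal R}
\newcommand{\calu}{\mathcal U}
\newcommand{\calx}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

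\journal{-}

\begin{document}

\begin{frontmatter}

\title{Sharp error bounds for the homogeneous Rayleigh quotient and its extension to subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ferrandi and Hochstenbach have given asymptotic error bounds for the homogeneous Rayleigh quotient of a vector that approximates an eigenvector with a simple nonzero eigenvalue. We replace these bounds by the exact range of the error. We then extend the quotient to subspaces, and prove that the errors of the resulting homogeneous Ritz values, measured on the projective line, are weakly majorized by the numbers $\frac12\arcsin(\tan^2\gamma_j)$. Here $\gamma_j<\pi/4$ are the principal angles, in the graph inner product, to an arbitrary invariant subspace of a Hermitian matrix. No gap or definiteness is assumed, and equality occurs for every choice of the angles. No other extraction from the same data has a smaller worst-case total error. For a single vector, the bound characterizes the homogeneous Rayleigh quotient.
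\end{abstract}

\begin{highlights}
\item The exact range of the error of the homogeneous Rayleigh quotient is determined.
\item The quotient and its position between the classical quotients extend to subspaces.
\item A sharp majorization bound holds for every invariant subspace.
\item The homogeneous Rayleigh quotient is the only quotient that obeys this bound.
\end{highlights}

\begin{keyword}
Homogeneous Rayleigh quotient \sep Ritz values \sep principal angles \sep majorization \sep chordal metric \sep polar decomposition
\MSC 65F15 \sep 15A42 \sep 15A18
\end{keyword}

\end{frontmatter}

\section{Introduction} \label{sec:intro}
Consider a real symmetric or complex Hermitian matrix $A$ of order $n$, with eigenvalues $\lambda_1\le\cdots\le\lambda_n$, and a nonzero vector $\bu$ that approximates one of its eigenvectors. The two classical eigenvalue estimates built from $\bu$ and $A\bu$ are the standard and the harmonic Rayleigh quotient,
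\[
\theta=\frac{\bu^*\!A\bu}{\bu^*\bu},\qquad \wt\theta=\frac{\bu^*\!A^2\bu}{\bu^*\!A\bu}.
\]
Ferrandi and Hochstenbach \cite{FH} have added a third. Their \emph{homogeneous Rayleigh quotient} $\alpha(\bu)$ is the point $\alpha=\tan\psi$ of the projective line $\PP=\R\cup\{\infty\}$ that minimizes
\begin{equation} \label{res}
r(\bu,\alpha)=\|\sin\psi\ \bu-\cos\psi\ A\bu\|.
\end{equation}
Its inverse had been obtained earlier, as a total least squares stepsize for gradient methods, by Li and Xia \cite{LX}; see also \cite{LZX}.

The quotient $\alpha$ lies between $\theta$ and $\wt\theta$ \cite[Prop.~1]{FH}. The main result on its accuracy is \cite[Prop.~5]{FH}. It concerns a simple eigenvalue $\lambda\ne0$ with unit eigenvector $\bx$, and $\bu=\bx+\be$ with $\be\perp\bx$ and $\|\be\|=\eps$, and states that, up to $\calo(\eps^4)$,
\begin{equation} \label{fh}
\eps^2\min_{\lambda_j\ne\lambda}|p_\lambda(\lambda_j)|\ \lesssim\ |\alpha(\bu)-\lambda|\ \lesssim\ \eps^2\max_{\lambda_j\ne\lambda}|p_\lambda(\lambda_j)|,
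\end{equation}
where $p_\lambda(t)=(t-\lambda)(\lambda t+1)/(1+\lambda^2)$. The neglected terms are not estimated, so \eqref{fh} gives no guarantee for a fixed $\eps$. It also does not cover the simultaneous approximation of several eigenvalues. We know of no later improvement of \eqref{fh}.

Much more is available for the classical quotients. Nonasymptotic bounds for one vector can be found in \cite{ZAK} for $\theta$, and in \cite{SE} for $\wt\theta$. For subspaces, Argentati, Knyazev, Paige, and Panayotov \cite[Cor.~3.4]{AKPP} have shown that the errors of the Ritz values are weakly majorized by $\lambda_n-\lambda_1$ times the squared tangents of the principal angles to an invariant subspace. Refinements of this type of bound are given in \cite{AKPP,KA,MSZ}, and other extractions for semidefinite matrices are compared in \cite{NT}.

This paper proceeds as follows. In Section~\ref{sec:homo} we write $\alpha(\bu)$ as the phase of a quadratic form. By minimizing a sum of squared residuals \eqref{res}, we then attach $k$ \emph{homogeneous Ritz values} $\alpha_1,\dots,\alpha_k$ to a $k$-dimensional subspace $\calu$. In the definite case, each of them lies between the corresponding standard and harmonic Ritz value.

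Section~\ref{sec:sens} contains the error analysis. Theorem~\ref{thm:vector} gives the exact range of the error for one vector and fixed $\eps$. It has the upper bound of \eqref{fh} as its leading term, and shows that the lower bound needs a sign condition. Our main result is Theorem~\ref{thm:main}. Let $\calx$ be any $k$-dimensional invariant subspace, with eigenvalues $\xi_1,\dots,\xi_k$. Suppose that the principal angles between $\calu$ and $\calx$, in the inner product of $I+A^2$, satisfy $\pi/4>\gamma_1\ge\cdots\ge\gamma_k$. Then, for a suitable matching and every index set $J$,
\begin{equation} \label{intro-main}
\sum_{j\in J}\dist(\alpha_j,\xi_j)\ \le\ \tfrac12\sum_{j=1}^{|J|}\arcsin(\tan^2\gamma_j),
\end{equation}
where $\dist$ is the angular distance on $\PP$. The eigenvalues may be interior, multiple, or zero, and $A$ enters the right-hand side only through the angles. The theorem also gives a smaller bound when the spectrum is narrow. We show that \eqref{intro-main} is attained for all angles, that no other extraction has a smaller worst-case total error, and that for $k=1$ the quotient $\alpha$ is the only function of $\bu$ and $A\bu$ satisfying \eqref{intro-main}. Section~\ref{sec:gep} treats the generalized eigenvalue problem, and Section~\ref{sec:con} concludes.

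Several of our tools are known. Describing eigenvalues by phases of quadratic forms is standard for definite pairs \cite[Ch.~6]{SSu}. The extremal property of the polar factor goes back to Fan and Hoffman \cite{FaH}. Colbrook \cite{Col} has used the polar factor of a compressed isometry to approximate spectra of Koopman operators, with convergence results for spectra and spectral measures; our extraction turns out to be this construction for the Cayley transform of $A$. Lemma~\ref{lem:path} is classical as well \cite{NS,Bh82}.

\section{Homogeneous Ritz values} \label{sec:homo}
We identify $\PP$ with $\R/\pi\mathbb Z$ by means of the tangent, and put
\[
\dist(\tan\phi,\tan\psi)=\min_{m\in\mathbb Z}|\phi-\psi+m\pi|\ \in[0,\pi/2].
\]
The sine of $\dist(\alpha,\lambda)$ is the chordal distance $|\alpha-\lambda|/\sqrt{(1+\alpha^2)(1+\lambda^2)}$. The principal argument $\Arg$ has values in $(-\pi,\pi]$. Throughout,
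\[
G=I+A^2,\qquad W=(I+iA)(I-iA)^{-1}.
\]
The matrix $G$ defines the \emph{graph inner product}, with $\|\bu\|_G^2=\|\bu\|^2+\|A\bu\|^2$. The Cayley transform $W$ is unitary, commutes with $G$, and satisfies $GW=(I+iA)^2$. An eigenvalue $\tan\phi$ of $A$ corresponds to the eigenvalue $e^{2i\phi}$ of $W$.

\subsection{The homogeneous Rayleigh quotient as a phase}
Define
\[
z(\bu)=\bu^*(I+iA)^2\bu=\|\bu\|^2-\|A\bu\|^2+2i\,\bu^*\!A\bu.
\]
Expanding the square of \eqref{res} with the double angle formulas gives
\begin{equation} \label{res-phase}
r(\bu,\tan\psi)^2=\tfrac12\,\big[\,\|\bu\|_G^2-\re(e^{-2i\psi}z(\bu))\,\big].
\end{equation}
Hence the minimizer is unique precisely when $z(\bu)\ne0$, and then
\begin{equation} \label{phase}
\alpha(\bu)=\tan\big(\tfrac12\Arg z(\bu)\big).
\end{equation}
This is the usual principal axis formula for a $2\times2$ Gram matrix. It also follows from \eqref{res-phase} that $|z(\bu)|\le\|\bu\|_G^2$, with equality only for eigenvectors.

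\subsection{Basic properties of the homogeneous Ritz values}
For a subspace $\calu$ of dimension $k$, consider
\begin{equation} \label{block-min}
\mu=\min\ \sum_{j=1}^k r(\bu_j,\alpha_j)^2,
\end{equation}
where the minimum is over all $G$-orthonormal bases $\bu_1,\dots,\bu_k$ of $\calu$ and all $\alpha_1,\dots,\alpha_k\in\PP$. We call the minimizing $\alpha_j$ and $\bu_j$ the \emph{homogeneous Ritz values and vectors}. For $k=1$ we recover $\alpha(\bu)$.

Let the columns of $U$ be a $G$-orthonormal basis of $\calu$. Put $K_m=U^*\!A^mU$ and $V=G^{1/2}U$, so that $K_0+K_2=V^*V=I$, and define
\begin{equation} \label{T}
T=K_0-K_2+2iK_1=V^*WV.
\end{equation}
Then $\|T\|\le1$. A change of $U$ changes $T$ by a unitary similarity. Both the orthonormalization and $T$ require only a basis of $\calu$ and its product with $A$.

The Ritz values $\theta_j$ are the eigenvalues of the pencil $(K_1,K_0)$, and the harmonic Ritz values $\wt\theta_j$ are those of $(K_2,K_1)$. The next result extends \cite[Prop.~1]{FH} to subspaces.

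\begin{proposition} \label{prop:basic}
Suppose that $T$ is nonsingular, and let $T=QP$ with $Q$ unitary and $P$ positive definite.
\begin{itemize}
\item[(i)] The minimizers of \eqref{block-min} are exactly $\bu_j=U\by_j$ and $\alpha_j=\tan\psi_j$, where the $\by_j$ are orthonormal and $Q\by_j=e^{2i\psi_j}\by_j$. In particular, the $\alpha_j$ are unique up to order. Moreover, $\mu=\frac12(k-\tr P)$.
\item[(ii)] $\alpha_j=\alpha(\bu_j)$ for all $j$.
\item[(iii)] $\mu=0$ if and only if $\calu$ is invariant, and then the $\alpha_j$ are the eigenvalues of $A$ on $\calu$.
\item[(iv)] With all values in increasing order, for $j=1,\dots,k$,
\[
\begin{cases}
\theta_j\le\alpha_j\le\wt\theta_j & \text{if $K_1$ is positive definite,}\\[0.5mm]
\wt\theta_j\le\alpha_j\le\theta_j & \text{if $K_1$ is negative definite.}
\end{cases}
\]
\end{itemize}
\end{proposition}

\begin{proof}
Every $G$-orthonormal basis has the form $UY$ with $Y$ unitary. Put $\wh Q=Y\diag(e^{2i\psi_j})\,Y^*$. By \eqref{res-phase}, the objective in \eqref{block-min} is $\frac12[\,k-\re\tr(\wh Q^*QP)\,]$. Evaluating the trace in an eigenbasis of $P$ shows that $\re\tr(\wh Q^*QP)\le\tr P$, with equality if and only if $\wh Q=Q$. This proves (i). Part (ii) follows from \eqref{phase} and $z(\bu_j)=\by_j^*QP\by_j=e^{2i\psi_j}\,\by_j^*P\by_j$. For (iii), note that $r(\bu_j,\alpha_j)=0$ if and only if $\alpha_j$ is finite and $A\bu_j=\alpha_j\bu_j$.

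For (iv), let $K_1$ be positive definite; the other case follows by passing to $-A$. Since $\im z(\bu_j)>0$, we may take $0<\psi_1\le\cdots\le\psi_k<\pi/2$. Choose $U=[\bu_1\ \cdots\ \bu_k]$, so that $Q=e^{2i\Psi}$ with $\Psi=\diag(\psi_j)$. Put
\[
F=\cos\Psi,\qquad H=\tan\Psi=\diag(\alpha_j),\qquad R=\tfrac12\,(I-e^{i\Psi}Pe^{-i\Psi}).
\]
Then $0\le R\le I$ and $T=F(I+iH)(I-2R)(I+iH)F$. We take Hermitian and skew-Hermitian parts, and use $K_0+K_2=I=F(I+H^2)F$, to obtain
\begin{align*}
K_0&=F\,(I-R+HRH)\,F,\\
K_1&=F\,(H-HR-RH)\,F,\\
K_2&=F\,(H^2+R-HRH)\,F.
\end{align*}
Fix $j$, and write $a=\alpha_j$ and $D=aI-H$. Then
\begin{align}
F^{-1}(aK_0-K_1)F^{-1}&=D-a^{-1}DRD+(a+a^{-1})\,HRH, \label{il1}\\
F^{-1}(K_2-aK_1)F^{-1}&=-HD-DRD+(1+a^2)\,R. \label{il2}
\end{align}
As $D$ and $H$ are diagonal, principal submatrices of the right-hand sides may be taken factor by factor. On the indices $1,\dots,j$ we have $0\le D\le aI$, and hence $a^{-1}DRD\le D$. By \eqref{il1}, the form $aK_0-K_1$ is nonnegative on a subspace of dimension $j$, and the Courant--Fischer theorem gives $\theta_j\le a$. On the indices $j,\dots,k$ we have $0\le-D\le H$, and hence $DRD\le D^2\le-HD$. By \eqref{il2}, the form $K_2-aK_1$ is nonnegative on a subspace of dimension $k-j+1$, so $\wt\theta_j\ge a$.
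\end{proof}

If $A$ and $U$ are real, then $T$ is complex symmetric, and so is its unitary polar factor. The real and imaginary parts of $Q$ are then commuting real symmetric matrices, so the homogeneous Ritz vectors can be chosen real.

\section{Sensitivity analysis} \label{sec:sens}
We will use the following elementary fact twice. If the convex hull of a compact set $Z\subset\CC$ does not meet $(-\infty,0]$, then
\begin{equation} \label{hull}
\Arg(\operatorname{conv}Z)=\big[\,\min_Z\Arg,\ \max_Z\Arg\,\big].
\end{equation}
Indeed, $\Arg$ is continuous on the hull, and it is monotone along each segment $z(t)=(1-t)z_0+tz_1$, where its derivative is $\im(\bar z_0z_1)/|z(t)|^2$.

\subsection{Approximate eigenvectors}
Let $A\bx=\lambda\bx$ with $\|\bx\|=1$, where $\lambda$ may be multiple or zero, and let $\Sigma$ be the spectrum of $A$ restricted to $\bx^\perp$. As in \eqref{fh}, take $\bu=\bx+\be$ with $\be\perp\bx$ and $\|\be\|=\eps$. When $z(\bu)\ne0$, we define the signed error $\delta(\bu)\in(-\pi/2,\pi/2]$ by
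\[
\alpha(\bu)=\tan(\arctan\lambda+\delta(\bu)),
\]
so that $|\delta(\bu)|=\dist(\alpha(\bu),\lambda)$. For $\nu\in\Sigma$, put
\[
z_\nu=1+\eps^2\,\Big(\frac{1+\lambda\nu+i\,(\nu-\lambda)}{1+\lambda^2}\Big)^2.
\]

\begin{theorem} \label{thm:vector}
Fix $\eps>0$, and let $\be$ range over all vectors of norm $\eps$ in $\bx^\perp$.
\begin{itemize}
\item[(i)] The values taken by $\delta(\bu)$ are exactly the numbers $\frac12\Arg z$, with $z$ a nonzero point of $\operatorname{conv}\{z_\nu:\nu\in\Sigma\}$.
\item[(ii)] If $A$ is definite, or if $\eps\,\|A-\lambda I\|<1+\lambda^2$, then $z(\bu)\ne0$, and these values fill the interval
\[
\big[\,\tfrac12\min_{\nu\in\Sigma}\Arg z_\nu,\ \ \tfrac12\max_{\nu\in\Sigma}\Arg z_\nu\,\big].
\]
The endpoints are attained at eigenvectors $\be$.
\item[(iii)] If $t=\|\be\|_G/\|\bx\|_G<1$, then $z(\bu)\ne0$ and
\[
\Big|\,\delta(\bu)-\frac{\be^*p_\lambda(A)\,\be}{1+\lambda^2}\,\Big|\le\frac{t^4}{4\,(1-t^2)}.
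\]
\end{itemize}
\end{theorem}

\begin{proof}
Since $\bx^\perp$ is invariant, $z(\bu)=(1+i\lambda)^2(1+w)$ with $w=z(\be)/(1+i\lambda)^2$. By \eqref{phase},
\begin{equation} \label{exact}
\delta(\bu)=\tfrac12\Arg(1+w).
\end{equation}
Let $\eps^2q_\nu$ be the squared norm of the component of $\be$ in the eigenspace of $\nu$. The $q_\nu$ range over all nonnegative weights with sum one, and $1+w=\sum_\nu q_\nu z_\nu$. This proves (i).

If $A$ is definite, then $z(\bu)$ and $(1+i\lambda)^2$ lie in the same open half-plane, upper or lower, so their ratio is not in $(-\infty,0]$. If $\eps\,\|A-\lambda I\|<1+\lambda^2$, then every $z_\nu$ has positive real part. In both cases (ii) follows from (i) and \eqref{hull}.

Finally, $|w|\le t^2$ and $\frac12\im w=\be^*p_\lambda(A)\,\be/(1+\lambda^2)$. Part (iii) follows from \eqref{exact} and $|\log(1+w)-w|\le\frac12|w|^2/(1-|w|)$.
\end{proof}

Since $\alpha(\bu)-\lambda=(1+\lambda^2)\,\delta+\calo(\delta^2)$, the endpoints in (ii) correspond to the errors $\eps^2\min_\Sigma p_\lambda$ and $\eps^2\max_\Sigma p_\lambda$, up to $\calo(\eps^4)$. This gives the upper bound in \eqref{fh}, and it gives the lower bound when $p_\lambda$ does not change sign on $\Sigma$. Without such a condition the lower bound may fail.

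\begin{example}
Take $A=\diag(1,2,3)$, $\lambda=2$, and $\be=\eps\,[\sqrt{0.7},\,0,\,\sqrt{0.3}]^T$. Here $p_2(1)=-\frac35$ and $p_2(3)=\frac75$, so the left-hand side of \eqref{fh} is $\frac35\eps^2$. However, $w=\frac45\eps^2$ is positive, and $\alpha(\bu)=2$ for every $\eps$.
\end{example}

\subsection{Approximate invariant subspaces}
Let $\calx$ be an invariant subspace with $\dim\calx=\dim\calu=k$. The \emph{graph angles} $\gamma_1\ge\cdots\ge\gamma_k$ are the principal angles between $\calu$ and $\calx$ in the graph inner product. Equivalently, they are the Euclidean principal angles between $G^{1/2}\calu$ and $G^{1/2}\calx=\calx$.

To relate them to the previous setting, let $AX=X\Lambda$ with $X^*X=I$, and let $\calu$ be the range of $X+E$ with $X^*E=0$. Then $G^{1/2}\calu$ is the range of $X+G^{1/2}E\,(I+\Lambda^2)^{-1/2}$. With $s_j$ denoting the $j$th largest singular value,
\[
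\tan\gamma_j=s_j\big(G^{1/2}E\,(I+\Lambda^2)^{-1/2}\big)\le(1+\|A\|^2)^{1/2}\,s_j(E),
\]
where the $s_j(E)$ are the tangents of the Euclidean angles. For $k=1$, $\tan\gamma_1$ is the number $t$ of Theorem~\ref{thm:vector}(iii).

For nonnegative $k$-tuples, $(a_j)\prec_w(b_j)$ means that for each $\ell$ the sum of the $\ell$ largest $a_j$ is at most the sum of the $\ell$ largest $b_j$. This relation is preserved when an increasing convex function is applied to all entries \cite[Ch.~II]{Bh97}. We also use Ky Fan's principle \cite{Bh97}: the sum of a Hermitian form over $\ell$ orthonormal vectors is at most the sum of its $\ell$ largest eigenvalues.

\begin{theorem} \label{thm:main}
Let $\calx$ be a $k$-dimensional invariant subspace of a Hermitian $A$, with eigenvalues $\xi_1,\dots,\xi_k$, and let $\calu$ be a $k$-dimensional subspace with $\gamma_1<\pi/4$. Let the spectrum of $A$ lie in an arc of $\PP$ of length $\sigma\in[0,\pi]$, and put
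\[
\kappa=\sin\big(2\min(\sigma,\pi/4)\big)\le1.
\]
Then $T$ is nonsingular, and the homogeneous Ritz values can be ordered so that
\begin{equation} \label{main}
\big(\dist(\alpha_j,\xi_j)\big)_{j=1}^k\ \prec_w\ \big(\tfrac12\arcsin(\kappa\tan^2\gamma_j)\big)_{j=1}^k
\end{equation}
and
\begin{equation} \label{main-max}
\max_j\ \dist(\alpha_j,\xi_j)\ \le\ \tfrac12\max_{0\le s\le\sigma}\Arg\big(1+e^{2is}\tan^2\gamma_1\big).
\end{equation}
\end{theorem}

The choice $\sigma=\pi$ is always allowed and yields \eqref{intro-main}. The proof compares $Q$ with the restriction of $W$ to $\calx$. We will see that each eigenangle of the quotient of these two unitary matrices is the phase of an inner product of two vectors, both close to a third. The first lemma bounds such a phase.

\begin{lemma} \label{lem:three}
Let $\bx,\bv_1,\bv_2$ be unit vectors with $\bx^*\bv_1=\cos\beta_1$ and $\bx^*\bv_2=\cos\beta_2$, where $0\le\beta_1,\beta_2<\pi/4$. Put
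\[
z=\bv_1^*\bv_2,\qquad d=1-\re z=\tfrac12\|\bv_1-\bv_2\|^2,\qquad \tau=\tfrac12(\tan^2\beta_1+\tan^2\beta_2).
\]
Then $z$ lies in the closed disc with diameter $[\cos(\beta_1+\beta_2),1]$. In particular $\re z>0$. Moreover, for every $m>0$,
\begin{equation} \label{three}
|\sin\Arg z|\le m\,\tau+\frac{1-m^2}{2m}\,d.
\end{equation}
\end{lemma}

\begin{proof}
Splitting off the components along $\bx$ gives $|z-\cos\beta_1\cos\beta_2|\le\sin\beta_1\sin\beta_2$. This is the disc with diameter $[\cos(\beta_1+\beta_2),\cos(\beta_1-\beta_2)]$, and the first claim follows.

Let $\beta=\frac12(\beta_1+\beta_2)$, $p=\sin^2\beta$, and $\tau_0=\tan^2\beta=p/(1-p)$. The first claim reads $|z-(1-p)|\le p$. Therefore $0\le d\le2p<1$ and $(\im z)^2\le d\,(2p-d)$, so that
\[
\sin^2\Arg z\le\frac{d\,(2p-d)}{(1-d)^2+d\,(2p-d)}=\frac{d\,(2p-d)}{1-2d\,(1-p)}\le d\,(2\tau_0-d).
\]
The last step follows from the identity
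\[
(2\tau_0-d)\,\big(1-2d\,(1-p)\big)-(2p-d)=2\,(1-p)(\tau_0-d)^2.
\]
Since $\tan^2$ is convex, $\tau_0\le\tau$. Hence
\[
|\sin\Arg z|\le\sqrt{d\,(2\tau-d)}\le\tfrac12\,\big[\,m\,(2\tau-d)+d/m\,\big],
\]
which is \eqref{three}.
\end{proof}

The second lemma is a known perturbation result for unitary matrices (cf.~\cite{NS,Bh82}). We include the usual path argument for the form that we need.

\begin{lemma} \label{lem:path}
Let $N$ be unitary with eigenvalues $\nu_1,\dots,\nu_k$, and let $\Omega$ be Hermitian with eigenvalues $\omega_1,\dots,\omega_k$. Then the eigenvalues of $Ne^{i\Omega}$ can be written as $\nu_je^{i\eta_j}$, with real $\eta_j$ and $(|\eta_j|)\prec_w(|\omega_j|)$.
\end{lemma}

\begin{proof}
Consider $N(t)=Ne^{it\Omega}$. Near any $t$, some point of the unit circle is outside the spectrum of $N(t)$, so a M\"obius transformation turns $N(t)$ into an analytic Hermitian family. By Rellich's theorem \cite[Ch.~II, \S6]{Kato}, such a family has analytic eigenvalues and analytic orthonormal eigenvectors. Covering $[0,1]$ by finitely many intervals, we obtain continuous, piecewise analytic eigenvalues $\nu_j(t)$ with $\nu_j(0)=\nu_j$, and piecewise analytic orthonormal eigenvectors $\by_j(t)$. On each piece, $\nu_j'=\by_j^*N'\by_j=i\,\nu_j\,\by_j^*\Omega\by_j$. We may thus take $\eta_j=\int_0^1\by_j^*\Omega\by_j\,dt$. For every index set $J$,
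\[
\sum_{j\in J}|\eta_j|\le\int_0^1\sum_{j\in J}\by_j^*\,|\Omega|\,\by_j\ dt,
\]
and Ky Fan's principle completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\gamma_1=0$ or $\sigma=0$, then $\calu$ is invariant with eigenvalues $\xi_j$, the matrix $T$ is unitary, and all errors vanish. We therefore assume $\gamma_1,\sigma>0$.

\emph{Step 1: reduction to inner products.}
Let $\Gamma=\diag(\gamma_j)$ and $C=\cos\Gamma$. By the singular value decomposition, there are orthonormal bases $X$ of $\calx$ and $V$ of $G^{1/2}\calu$ with $X^*V=C$. We use $U=G^{-1/2}V$ in \eqref{T}. We have $WX=XN$, where $N$ is unitary with eigenvalues $e^{2i\arctan\xi_j}$. For a unit vector $\by\in\CC^k$, consider the unit vectors
\[
\bx=XN\by=WX\by,\qquad \bv_1=VN\by,\qquad \bv_2=WV\by.
\]
They satisfy
\begin{equation} \label{inner}
\bx^*\bv_1=(N\by)^*C\,(N\by),\qquad \bx^*\bv_2=\by^*C\by,\qquad \bv_1^*\bv_2=\by^*N^*T\by.
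\end{equation}
The first two numbers lie in $[\cos\gamma_1,1]$, so Lemma~\ref{lem:three} applies. In particular, $\re(\by^*N^*T\by)>0$ for all unit $\by$, and $T$ is nonsingular.

Write $T=QP$ as in Proposition~\ref{prop:basic}. Let $\by_1,\dots,\by_k$ be orthonormal eigenvectors of the unitary matrix $N^*Q$, with eigenvalues $e^{i\omega_j}$, $\omega_j\in(-\pi,\pi]$. Denote by $z_j,d_j,\tau_j$ the quantities of Lemma~\ref{lem:three} for $\by=\by_j$. Then
\[
z_j=\by_j^*N^*QP\by_j=e^{i\omega_j}\,\by_j^*P\by_j,\qquad\text{so that}\qquad \omega_j=\Arg z_j\in(-\pi/2,\pi/2).
\]
Also, $Q=Ne^{i\Omega}$ with $\Omega=\sum_j\omega_j\by_j\by_j^*$. By Lemma~\ref{lem:path} and Proposition~\ref{prop:basic}(i), the $\alpha_j$ can be ordered so that
\begin{equation} \label{reduce}
\big(\dist(\alpha_j,\xi_j)\big)\prec_w\big(\tfrac12|\omega_j|\big).
\end{equation}

\emph{Step 2: sums of the $\tau_j$ and $d_j$.}
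Fix an index set $J$ of size $\ell$, and put $S_\ell=\sum_{j\le\ell}\tan^2\gamma_j$. For any unit $\by$, Jensen's inequality gives
\[
(\by^*C\by)^{-2}-1\le\by^*(C^{-2}-I)\,\by=\by^*\tan^2\Gamma\ \by.
\]
We apply this to $N\by_j$ and to $\by_j$. Both families are orthonormal, so \eqref{inner} and Ky Fan's principle yield
\begin{equation} \label{sum-tau}
\sum_{j\in J}\tau_j\le S_\ell.
\end{equation}

Next, let $\sigma'=\min(\sigma,\pi/2)$ and $\rho=\sin\sigma'$. There is a $\zeta\in\CC$ with $\|W-\zeta I\|\le\rho$, and hence $\|N-\zeta I\|\le\rho$. Indeed, for $\sigma\ge\pi/2$ we take $\zeta=0$. Otherwise the spectrum of $W$ lies in an arc of the unit circle of length $2\sigma<\pi$, and we take the midpoint of its chord. Because $WX=XN$, for every real $c$ we have
\begin{equation} \label{comm}
WV-VN=(W-\zeta I)(V-cX)-(V-cX)(N-\zeta I),
\end{equation}
where $(V-cX)^*(V-cX)=(1+c^2)I-2cC$. For $c=1$, the squared singular values of $V-X$ are $2-2\cos\gamma_j\le\tan^2\gamma_j$; this estimate is also used in \cite{AKPP}. Thus the $j$th singular value of each term on the right of \eqref{comm} is at most $\rho\tan\gamma_j$. If $Y_J$ has the columns $\by_j$, $j\in J$, Ky Fan's principle and the triangle inequality give
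\begin{equation} \label{sum-d}
\sum_{j\in J}d_j=\tfrac12\,\|(WV-VN)\,Y_J\|_F^2\le2\rho^2S_\ell.
\end{equation}

\emph{Step 3: proof of \eqref{main}.}
We sum \eqref{three} over $J$, with $m=\tan\min(\sigma,\pi/4)\in(0,1]$. By \eqref{sum-tau} and \eqref{sum-d},
\[
\sum_{j\in J}|\sin\omega_j|\le\Big(m+\frac{1-m^2}{m}\,\rho^2\Big)\,S_\ell=\kappa\,S_\ell.
\]
Here the factor in parentheses equals $1$ if $\sigma\ge\pi/4$, and equals $\sin2\sigma$ if $m=\tan\sigma$ and $\rho=\sin\sigma$. Therefore $(|\sin\omega_j|)\prec_w(\kappa\tan^2\gamma_j)$. The function $\arcsin$ is increasing and convex on $[0,1]$, and $|\omega_j|<\pi/2$. It follows that $(|\omega_j|)\prec_w(\arcsin(\kappa\tan^2\gamma_j))$, and \eqref{reduce} gives \eqref{main}.

\emph{Step 4: proof of \eqref{main-max}.}
Now take $c=\cos\gamma_1$ in \eqref{comm}. Then $\|V-cX\|=\sin\gamma_1$, so $d_j\le2\rho^2\sin^2\gamma_1$. By Lemma~\ref{lem:three}, $z_j$ lies in the disc with diameter $[\cos2\gamma_1,1]$, that is, $z_j=\cos^2\gamma_1+w_j\sin^2\gamma_1$ with $|w_j|\le1$. From $\re z_j=1-d_j$ we get $\re w_j\ge1-2\rho^2=\cos2\sigma'$. Hence $w_j$ belongs to the convex hull of $\{e^{2is}:|s|\le\sigma'\}$. By \eqref{hull} and symmetry,
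\[
|\omega_j|\le\max_{|s|\le\sigma'}\Arg(1+e^{2is}\tan^2\gamma_1)=\max_{0\le s\le\sigma'}\Arg(1+e^{2is}\tan^2\gamma_1).
\]
Together with \eqref{reduce}, this proves \eqref{main-max}.
\end{proof}

Relation \eqref{main} implies the corresponding bound in every $\ell_p$-norm, $1\le p\le\infty$. It also contains \cite[Cor.~3.4]{AKPP}, for angles below $\pi/4$, as a limit. To see this, replace $A$ by $hA$ and let $h\downarrow0$. The graph angles tend to the Euclidean ones, and $Q=I+2ih\,U^*\!AU+\calo(h^2)$, so the $\alpha_j/h$ tend to the standard Ritz values. For the shortest arc, $\kappa/(2h)$ tends to $\lambda_n-\lambda_1$.

\subsection{Sharpness and comparison with other extractions}
All extremal cases come from one family. For $\phi,\phi'\in(-\pi/2,\pi/2)$ and $\gamma\in[0,\pi/2]$, let
\begin{equation} \label{family}
A=\diag(\tan\phi,\ \tan\phi'),\qquad \bu=[\cos\gamma\cos\phi,\ \ \sin\gamma\cos\phi']^T.
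\end{equation}
Then $\|\bu\|_G=1$, the graph angle between $\bu$ and the eigenvector $[1,0]^T$ is $\gamma$, and
\begin{equation} \label{chord}
z(\bu)=\cos^2\gamma\ e^{2i\phi}+\sin^2\gamma\ e^{2i\phi'}.
\end{equation}
For $\gamma<\pi/4$, write $b(\gamma)=\frac12\arcsin(\tan^2\gamma)\in[0,\pi/4)$. Separating real and imaginary parts shows that
\begin{equation} \label{tangent}
\cos^2\gamma\ e^{\pm2ib(\gamma)}+\sin^2\gamma\ e^{\mp i\pi/2}=\sqrt{\cos2\gamma}.
\end{equation}

\begin{proposition} \label{prop:sharp}
Theorem~\ref{thm:main} is sharp in the following respects.
\begin{itemize}
\item[(i)] For all $\pi/4>\gamma_1\ge\cdots\ge\gamma_k\ge0$, there is a real symmetric example of order $2k$ with these graph angles in which, for every matching, the errors are $b(\gamma_1),\dots,b(\gamma_k)$.
\item[(ii)] For every $\sigma$, the constant $\kappa$ in \eqref{main} is the smallest possible.
\item[(iii)] For every $\sigma$ and every $\gamma_1<\pi/4$, equality can occur in \eqref{main-max}.
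\item[(iv)] For $\gamma_1=\pi/4$ the matrix $T$ can be singular, and for $\gamma_1>\pi/4$ the error can equal $\pi/2$, the diameter of $\PP$.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), take the direct sum of $k$ copies of \eqref{family}, with $\gamma=\gamma_j$, $\phi=b(\gamma_j)$, and $\phi'=-\pi/4$. By \eqref{tangent}, $T$ is diagonal and positive definite. Hence all $\alpha_j$ are zero, while $\xi_j=\tan b(\gamma_j)$.

With $\phi=0$ and $\phi'=s\in[0,\pi/2)$, the error in \eqref{family} is
\[
\tfrac12\Arg(1+e^{2is}\tan^2\gamma)=\tfrac12\sin2s\,\tan^2\gamma+\calo(\gamma^4).
\]
The choice $s=\min(\sigma,\pi/4)$ and $\gamma\to0$ proves (ii). The maximum in \eqref{main-max} is attained at some $s<\pi/2$, and this $s$ proves (iii). For (iv), take $\phi=-\phi'=\pi/4$. Then $z(\bu)=i\cos2\gamma$, which vanishes at $\gamma=\pi/4$. For larger $\gamma$ we get $\alpha(\bu)=-1$, at distance $\pi/2$ from the eigenvalue $1$.
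\end{proof}

The classical quotients obey no nontrivial bound in terms of the graph angle alone. Fix any $\gamma>0$ in \eqref{family}. If $\phi'=0$ and $\phi\to\pi/2$, then $\theta\to0$ while the wanted eigenvalue tends to $\infty$. If $\phi=0$ and $\phi'\to\pi/2$, then $\wt\theta=\tan\phi'\to\infty$ while the wanted eigenvalue is $0$. In both cases the error tends to $\pi/2$, whereas that of $\alpha$ is at most $b(\gamma)\approx\gamma^2/2$ for small $\gamma$.

We can extend this comparison to all methods. By an \emph{extraction rule} we mean an arbitrary map $\calr$ that assigns $k$ points of $\PP$ to the data $(U,AU)$, where $U$ is a basis of $\calu$.

\begin{theorem} \label{thm:opt}
The homogeneous extraction has the following optimality properties.
\begin{itemize}
\item[(i)] Fix $\pi/4>\gamma_1\ge\cdots\ge\gamma_k\ge0$ and an extraction rule, which may depend on these angles. There are a real symmetric $A$ of order $2k$, an invariant subspace $\calx$, and a subspace $\calu$ with these graph angles, such that the sum of the $k$ errors of the rule is at least $\sum_jb(\gamma_j)$ for every matching.
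\item[(ii)] Let $k=1$ and $n\ge2$. Suppose that $\dist(\calr(\bu,A\bu),\lambda)\le b(\gamma)$ for every Hermitian $A$ of order $n$, every eigenpair $(\lambda,\bx)$ of $A$, and every $\bu$ at a graph angle $\gamma<\pi/4$ from $\bx$. Then $\calr(\bu,A\bu)=\alpha(\bu)$ whenever $z(\bu)\ne0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $A,\calx,U$ be as in the proof of Proposition~\ref{prop:sharp}(i). Since $T$ is Hermitian, $U^*\!AU=0$. Let $L$ be the Euclidean reflection that equals $I$ on $\calu$ and $-I$ on $\calu^\perp$, and put $\wh A=-LAL$. Then $\wh AU=AU$, so the rule returns the same points for both matrices. The subspace $L\calx$ is invariant under $\wh A$, with eigenvalues $-\tan b(\gamma_j)$. Since $I+\wh A^2=LGL$ and $L\calu=\calu$, its graph angles to $\calu$ are again the $\gamma_j$. The distance between $\tan b(\gamma_j)$ and $-\tan b(\gamma_l)$ is $b(\gamma_j)+b(\gamma_l)$. By the triangle inequality, for any two matchings the total errors for $A$ and $\wh A$ add up to at least $2\sum_jb(\gamma_j)$. Applying this to the best matching for each matrix proves the claim.

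(ii) If $\bu$ is an eigenvector, the claim follows from $b(0)=0$. Otherwise, $z_0=z(\bu)/\|\bu\|_G^2$ satisfies $0<|z_0|<1$. We may therefore write
\[
z_0=\sqrt{\cos2\gamma_0}\ e^{2i\psi},\qquad 0<\gamma_0<\pi/4,\qquad \alpha(\bu)=\tan\psi.
\]
For $\phi\in\R/\pi\mathbb Z$, let $e^{2i\phi'}$ be the other endpoint of the chord of the unit circle from $e^{2i\phi}$ through $z_0$. Then $z_0$ equals the right-hand side of \eqref{chord} for a unique $\gamma=\gamma(\phi)\in(0,\pi/2)$, which depends continuously on $\phi$. By \eqref{tangent}, $\gamma(\phi)=\gamma_0$ at the two points $\phi_\pm=\psi\pm b(\gamma_0)$.

For all but at most two values of $\phi$, neither endpoint of the chord is $-1$. Then \eqref{family} provides a pair $A',\bu'$ with graph norm $1$ and $z(\bu')=z_0$. These two numbers determine the Gram matrix of $\bu'$ and $A'\bu'$. After multiplying $\bu'$ by $\|\bu\|_G$, this Gram matrix equals that of $\bu$ and $A\bu$. Hence there is an $n\times2$ matrix $S$ with orthonormal columns such that $S\bu'=\bu$ and $SA'\bu'=A\bu$. The Hermitian matrix $\wh A=SA'S^*$ satisfies $\wh A\bu=A\bu$. It has the eigenvalue $\tan\phi$, with an eigenvector at graph angle $\gamma(\phi)$ from $\bu$.

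We apply the hypothesis to $\wh A$ and let $\phi\to\phi_\pm$, to obtain
\[
\dist(\calr(\bu,A\bu),\,\tan\phi_\pm)\le b(\gamma_0).
\]
Thus $\calr(\bu,A\bu)$ lies in both of the arcs $[\psi,\psi+2b(\gamma_0)]$ and $[\psi-2b(\gamma_0),\psi]$ of $\R/\pi\mathbb Z$. Since $4b(\gamma_0)<\pi$, their only common point is $\psi$.
\end{proof}

For real data the matrix $\wh A$ is real, so (ii) also holds within the class of real symmetric matrices. Theorem~\ref{thm:opt} concerns worst cases for given graph angles. For a particular matrix and vector, $\theta$ or $\wt\theta$ may well be more accurate than $\alpha$, as discussed in \cite{FH}.

\section{The generalized eigenvalue problem} \label{sec:gep}
We turn to $A\bx=\lambda B\bx$, with $A$ and $B$ real symmetric and $B$ positive definite. In \cite[Sec.~4]{FH}, the quotient is extended by minimizing the Euclidean norm of $\sin\psi\,B\bu-\cos\psi\,A\bu$. The choice of this norm decides whether the quadratic accuracy survives.

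\begin{proposition}
The following statements hold for the pencil $(A,B)$.
\begin{itemize}
\item[(i)] With the Euclidean norm, an eigenpair $(\lambda,\bx)$, and real $\bx$ and $\be$,
\[
\alpha(\bx+\be)-\lambda=\frac{\bx^T\!B\,(A-\lambda B)\,\be}{\|B\bx\|^2}+\calo(\|\be\|^2).
\]
For simple $\lambda$, the linear term vanishes identically if and only if $\bx$ is an eigenvector of $B$.
\item[(ii)] If the residuals in \eqref{block-min} are replaced by $\|\sin\psi_j\,B\bu_j-\cos\psi_j\,A\bu_j\|_{B^{-1}}$, then Theorem~\ref{thm:main} holds for every subspace $\calx$ spanned by $k$ independent eigenvectors of the pencil, with
\[
G=B+AB^{-1}\!A,\qquad T=U^*(B+iA)\,B^{-1}(B+iA)\,U,
\]
and with $\sigma$ referring to the spectrum of the pencil.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $\bu=\bx+\be$. As in \eqref{phase}, $\alpha=\tan(\frac12\Arg\bv^T\bv)$, where
\[
\bv=(B+iA)\,\bu=(1+i\lambda)\,B\bu+i\,(A-\lambda B)\,\be.
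\]
Therefore
\[
\frac{\bv^T\bv}{(1+i\lambda)^2}=\|B\bu\|^2+\frac{2i}{1+i\lambda}\ \bx^T\!B\,(A-\lambda B)\,\be+\calo(\|\be\|^2).
\]
Half the argument of this number is the signed error $\delta$, and $\alpha-\lambda=(1+\lambda^2)\,\delta+\calo(\delta^2)$ gives the expansion. The linear term vanishes identically if and only if $(A-\lambda B)B\bx=\mathbf 0$. For simple $\lambda$, this means that $B\bx$ is a multiple of $\bx$.

(ii) The substitution $\wh A=B^{-1/2}AB^{-1/2}$, $\wh\bu=B^{1/2}\bu$ turns the residuals, the inner product of $G$, and $T$ into those of the standard problem for $\wh A$.
\end{proof}

The same substitution transfers Theorem~\ref{thm:vector}, with lengths and orthogonality taken in the $B$-inner product. The price of (ii) is one linear solve with $B$ per basis vector.

\section{Conclusions} \label{sec:con}
Writing the homogeneous Rayleigh quotient as a phase has allowed us to replace the asymptotic estimate \eqref{fh} by the exact range of the error, together with an explicit remainder for its leading term.

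The minimal residual definition extends to subspaces, where it is solved by a $k\times k$ polar decomposition. For definite problems, the homogeneous Ritz values lie between the standard and the harmonic ones. For every Hermitian matrix and every invariant subspace at graph angles $\gamma_j<\pi/4$, their errors are weakly majorized by $\frac12\arcsin(\tan^2\gamma_j)$. This bound is attained, and no extraction from the same data improves on it in total error. For one vector, it singles out the homogeneous Rayleigh quotient among all functions of $\bu$ and $A\bu$. The error bounds carry over to pencils with positive definite $B$ when the residual is measured in the $B^{-1}$-norm.

\end{document}
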